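# The Convex Hull of Static State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting for control competes with committees, that is, convex combinations, of the policies in a base class. We determine what committees of static linear gains can do on a controllable linear system. With two or more inputs, they approximate a stable linear controller if and only if the trace of its closed-loop response Φ passes a scalar test. In even state dimension $n$, the test is $\operatorname{Re}\operatorname{tr}\Phi\ge n/2$ on the unit circle. With a single input, linear optimization over committees is NP-hard.

## 1 Introduction

The boosting algorithm of Agarwal, Brukhim, Hazan and Lu [1] turns low regret against a policy class Π into low regret against $\mathrm{conv}(\Pi)$. The value of this guarantee depends on how much larger the hull is. In their linear case study the base class is already convex, and in their neural case study the hull is not described.

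We ask what the hull is for the standard benchmark of online control, the stabilizing static laws $u_t=Kx_t$. Policies in [1] are functions of the perturbations. Each member of a committee therefore follows its own counterfactual trajectory, and the committee averages their actions. The result is a linear controller with internal state. Which linear controllers arise this way?

One obstruction is easy to see. A stable closed-loop matrix $M$ with eigenvalues $\lambda_i$ has response $\Phi(z)=(I-zM)^{-1}$, and

$$\operatorname{Re}\operatorname{tr}\Phi(z)=\sum_{i=1}^n\operatorname{Re}\frac1{1-\lambda_i z}\ \ge\ \frac n2\qquad(|z|=1).\tag{1}$$

This is the computation behind Turán's inequality for polynomials [10], and its conclusion survives averaging. We prove that for even $n$ **it is the only obstruction, for every controllable system with at least two inputs**. For odd $n$, the only correction comes from the presence of a real eigenvalue. In both cases the test is independent of the system matrices.

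**Convex relaxations in online control.** Disturbance-action policies were introduced as a convex class that approximately contains the static laws [2]. They also approximate linear dynamic controllers [9]. Their responses lie in the affine space of system level synthesis [3]. Our theorem says exactly how much of that space convexification forces one to include. Xu [11] proves regret bounds by averaging counterfactual trajectories. Fisher, Hug and Dörfler [6] approximate responses by sums of simple poles, whose terms need not come from static gains. We know of no earlier description of the hull of static responses.

**Geometry of stabilizing gains.** Fam and Meditch [5] showed that the convex hull of the stable monic polynomials, and hence of the single-input stabilizing gains, is a simplex. Bu, Mesbahi and Mesbahi [4, Observation 4.2] used spectrum-preserving rank-one changes to show that multi-input stabilizing gains are unbounded. We use the same lines of gains. The new step is that their responses also form lines, whose directions span a dense subspace of all trace-free changes of the response.

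**Committees and larger controllers.** Two consequences concern themes of the experiments in [1]. Under sinusoidal perturbations, committees of static gains approach the optimal clairvoyant cost. Committees of linear controllers with one hidden unit approximate stabilizing linear controllers of every order.

Section 2 fixes the setting and Section 3 states the results. Section 4 proves the main theorem, and Section 5 derives these consequences.

## 2 Background and Setup

### 2.1 Policies and Responses

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$

Throughout, $(A,B)$ is controllable and $B$ has rank $m$. A *closed-loop matrix* is any matrix $A+BK$.

A linear policy $u_t=\sum_{j<t}\Theta_jw_{t-1-j}$ produces the states $x_t=\sum_{j<t}\Phi_jw_{t-1-j}$, where $\Phi_0=I$ and $\Phi_{j+1}=A\Phi_j+B\Theta_j$. Since $B$ is injective, we identify the policy with its *response* $\Phi(z)=\sum_j\Phi_jz^j$.

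Let $\mathcal W$ be the algebra of real power series with absolutely summable coefficients, and write $\|\Phi\|_1=\sum_j\|\Phi_j\|$. The stable linear policies form the closed affine space

$$\mathcal R=\{\Phi\in\mathcal W^{n\times n}:\ \Phi_0=I,\ \ \operatorname{im}(\Phi_{j+1}-A\Phi_j)\subseteq\operatorname{im}B\ \text{ for all }j\}.$$

All closures are taken in $\|\cdot\|_1$. Convergence in this norm gives convergence of states and actions, uniformly in time and over perturbations with a given bound.

**Static policies and committees.** The gain $K$ has response $\Phi[M]=(I-zM)^{-1}$, where $M=A+BK$. For $0<\gamma\le1$, let $\Pi_\gamma$ consist of the responses of stabilizing gains for which $M$ has spectral radius at most γ. Thus $\Pi_1$ contains all stabilizing static laws. Let $\Pi_{\gamma,\kappa}$ be the subclass with $\|K\|\le\kappa$.

A committee with gains $K_i$ and probability weights $p_i$ plays

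$$u_t=\sum_ip_iK_ix_t^i,\qquad x^i_{t+1}=(A+BK_i)x^i_t+w_t,\qquad x_0^i=0 .$$

Its response is $\sum_ip_i\Phi[A+BK_i]$. For continuous costs and a finite horizon, a class and its closure have the same infimal cost. Hence every regret bound against $\mathrm{conv}(\Pi)$ also holds against $\overline{\mathrm{conv}}(\Pi)$.

### 2.2 Classical Tools

We use four standard facts.

- **Hautus test.** A pair $(A,B)$ is controllable if and only if there are no $\lambda\in\mathbb C$ and $v\in\mathbb C^n\setminus\{0\}$ with $v^\top A=\lambda v^\top$ and $v^\top B=0$.
- **Pole placement** (Heymann's lemma [7] and the companion form). For a controllable pair and $0\ne b\in\operatorname{im}B$, every real monic polynomial of degree $n$ is the characteristic polynomial of a closed-loop matrix with cyclic vector $b$. The gain can be taken affine in the coefficients of the polynomial.
- **Herglotz's theorem.** Suppose a real power series $h$ has $h_0=1$, converges in the open unit disc, and satisfies $\operatorname{Re}h\ge0$ there. Then $h_j=2\int\cos j\theta\,d\mu$ for all $j\ge1$, for some probability measure μ on $[0,\pi]$.
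- **Rank-one updates.** If $M$ is nilpotent, then $D(z):=1-zk^\top\Phi[M]b$ equals $\det(I-z(M+bk^\top))$, and

$$\Phi[M+bk^\top]=\Phi[M]+\frac{z}{D(z)}\,\Phi[M]\,bk^\top\Phi[M].\tag{2}$$

Fix a nilpotent closed-loop matrix $A_0=A+BK_0$ and a left inverse $B^+$ of $B$. Define the polynomial matrices

$$G=\Phi[A_0]B,\qquad F=B^+(I-zA_0),\qquad E=GF/m .$$

Then $FG=I_m$ and $\operatorname{tr}E=1$. A series Φ lies in $\mathcal R$ exactly when $(I-zA_0)\Phi=I+zBQ$ for some $Q\in\mathcal W^{m\times n}$. Therefore

$$\mathcal R=\Phi[A_0]+\mathcal R_0,\qquad \mathcal R_0=\{zGQ:Q\in\mathcal W^{m\times n}\}.$$

Let $\mathcal Z=\{\Psi\in\mathcal R_0:\operatorname{tr}\Psi=0\}$. If $g\in\mathcal W$ has no constant term, then $gE\in\mathcal R_0$. In particular,

$$\Psi-(\operatorname{tr}\Psi)E\in\mathcal Z\qquad\text{for every }\Psi\in\mathcal R_0.\tag{3}$$

## 3 Committees and Main Results

| Inputs | Members | Closed convex hull |
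|---|---|---|
| $m\ge2$ | static gains | $\mathcal R$ cut by a trace condition; linear optimization in polynomial time |
| $m=1$ | static gains | linear optimization is NP-hard |
| $m\ge1$ | one linear hidden unit | all of $\mathcal R$ |

*Table 1: What committees can express.*

### 3.1 The Exact Hull

Write $n=2n'+\delta$ with $\delta\in\{0,1\}$. Let $\mathcal T_\gamma$ be the set of $\tau\in\mathcal W$ such that

$$\tau_j=\gamma^j\Big(2n'\int_0^\pi\cos j\theta\,d\mu(\theta)+\delta\int_{-1}^1\lambda^j\,d\nu(\lambda)\Big)\qquad(j\ge0)\tag{4}$$

for some probability measures μ and ν.

**Theorem 3.1.** *Let $m\ge2$ and $0<\gamma\le1$. Then*

$$\overline{\mathrm{conv}}(\Pi_\gamma)=\{\Phi\in\mathcal R:\operatorname{tr}\Phi\in\mathcal T_\gamma\}.$$

*In particular, for even $n$,*

$$\overline{\mathrm{conv}}(\Pi_1)=\Big\{\Phi\in\mathcal R:\ \operatorname{Re}\operatorname{tr}\Phi(z)\ge\frac n2\ \text{ whenever }|z|=1\Big\}.$$

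A linear policy has $mn$ degrees of freedom at each lag, and the theorem constrains only one of them.

### 3.2 Committees with Bounded Gains

Theorem 3.1 allows arbitrarily large gains, whereas boosting needs bounded actions and a common decay rate. A margin in the trace inequality supplies both.

**Theorem 3.2.** *Let $m\ge2$. There is a constant $C=C(A,B)$ with the following property. Let $\gamma\in[\frac12,1)$ and $\eta\in(0,1]$, and let $\Phi\in\mathcal R$ satisfy*

$$\|\Phi_j\|\le L\gamma^j\quad(j\ge0),\qquad \operatorname{Re}\operatorname{tr}\Phi(z)\ge\lceil n/2\rceil+\eta\quad(|z|<1/\gamma).$$

*Put $\rho=(1+\gamma)/2$ and $\kappa=CL\eta^{-1}(1-\gamma)^{-n-1}$. For every $h$, some committee of at most $mnh+1$ members of $\Pi_{\rho,\kappa}$ agrees with Φ exactly at lags $0,\dots,h$. For $\varepsilon\in(0,1]$, this committee is within ε of Φ once $h\ge C(1-\gamma)^{-1}\log(\kappa/\varepsilon)$.*

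Whenever the guarantee of DynaBoost 1 [1, Theorem 3.2] applies to the static class $\Pi_{\rho,\kappa}$, it therefore holds against all these dynamic controllers, with no additional regret.

The linear growth in $h$ is necessary. The block Hankel matrix $[\Phi_{i+j}]_{0\le i,j\le H}$ has rank at most $nN$ for a committee of size $N$. It has rank at least $H+1$ for a polynomial response of degree exactly $H$.

### 3.3 One Input Versus Two

Theorem 3.1 fails when $m=1<n$. The gain is then an affine function of the characteristic polynomial, so $\Phi_1$ is bounded on the hull. Yet applying (3) to $zGy^\top$, with $y^\top B=0$, changes $\Phi_1$ by $By^\top$ and preserves the trace. The difference is also computational.

**Theorem 3.3.** *Given rational $A,B,C_1,\dots,C_h$ and $c$, consider deciding whether*

$$\inf_{\Phi\in\mathrm{conv}(\Pi_1)}\ \sum_{j=1}^h\operatorname{tr}(C_j\Phi_j)\le c .$$

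*This is solvable in polynomial time for systems with $m\ge2$. It is NP-hard for systems with $m=1$.*

Theorems 3.2 and 3.3 are proved in the Appendix.

## 4 Proof of Theorem 3.1

We first identify the possible traces. We then show that the hull is invariant under translation by $\mathcal Z$. Assume $m\ge2$ throughout this section.

**Lemma 4.1.** *The closed convex hull of $\{\operatorname{tr}\Phi:\Phi\in\Pi_\gamma\}$ is $\mathcal T_\gamma$. Every $\tau\in\mathcal T_\gamma$ satisfies $\operatorname{Re}\tau\ge n/2$ on $|z|<1/\gamma$. Conversely, suppose $\tau\in\mathcal W$ has $\tau_0=n$, converges on that disc, and satisfies $\operatorname{Re}\tau\ge\lceil n/2\rceil$ there. Then (4) holds with ν concentrated at $0$.*

*Proof.* Write the eigenvalues of a member of $\Pi_\gamma$ as $\gamma\lambda_i$, with $|\lambda_i|\le1$. If $n$ is odd, set aside a real $\lambda_i$ and let ν be the point mass there. For the others, $\sum\lambda_i^j=\sum\operatorname{Re}\lambda_i^j$. By the Poisson formula, each sequence $(\operatorname{Re}\lambda_i^j)_j$ consists of the cosine moments of a probability measure. This gives (4). The set $\mathcal T_\gamma$ is convex, and it is closed by weak compactness of the measures.

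Now let $\tau\in\mathcal T_\gamma$ and $0<r<1$. Place $n'$ poles at each of $r\gamma e^{\pm i\theta}$ and δ poles at $r\gamma\lambda$. The resulting trace is a continuous $\mathcal W$-valued function of $(\theta,\lambda)$, and its average under $\mu\times\nu$ is $\tau(rz)$. As $r\uparrow1$, this tends to τ in $\mathcal W$. This proves the first claim.

The second claim follows from $\operatorname{Re}(1-\xi)^{-1}\ge\frac12$ for $|\xi|<1$. For the third, apply Herglotz's theorem to $h(z)=(\tau(z/\gamma)-\delta)/n'-1$. ∎

For $y\in\mathbb R^n$, write $V_y=\operatorname{im}B\cap y^\perp$.

**Lemma 4.2.** *For all $y$ in a nonempty open set, $y^\top B\neq0$ and there is a nilpotent closed-loop matrix $M$ such that $y^\top M=0$ and $M|_{y^\perp}$ has a cyclic vector in $V_y$.*

*Proof.* The set

$$Y=\{(A-\lambda I)^\top v:\ \lambda\in\mathbb C,\ v\in\mathbb C^n,\ v^\top B=0\}$$

is a polynomial image of $\mathbb C^{n-m+1}$. Since $n-m+1<n$, a nonzero polynomial vanishes on $Y$. Take any real $y$ at which this polynomial is nonzero and $y^\top B\ne0$.

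Choose $b_0\in\operatorname{im}B$ with $y^\top b_0=1$, and put $M'=A-b_0y^\top A$. This closed-loop matrix maps $\mathbb R^n$ into $y^\perp$. We claim that its restriction to $y^\perp$ is controllable with input space $V_y$.

If not, the Hautus test gives λ and $v\notin\mathbb Cy$ such that $v^\top$ vanishes on $V_y$ and $v^\top(M'-\lambda I)\in\mathbb Cy^\top$. Replacing $v$ by $v-(v^\top b_0)y$ preserves these properties and makes $v^\top B=0$. Then $v^\top(A-\lambda I)=cy^\top$, and $c\ne0$ because $(A,B)$ is controllable. So $y\in Y$, a contradiction.

Apply pole placement on $y^\perp$. It lets us add to $M'$ a map with values in $V_y$ so that the restriction becomes nilpotent, with a cyclic vector in $V_y$. The resulting matrix $M$ still maps $\mathbb R^n$ into $y^\perp$, so it is nilpotent. ∎

The next lemma splits a trace-free response into rank-one terms from a fixed finite list.

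**Lemma 4.3.** *There are triples $(M_\alpha,b_\alpha,y_\alpha)$, $\alpha=1,\dots,r$, with $(M_\alpha,y_\alpha)$ as in Lemma 4.2 and $b_\alpha\in V_{y_\alpha}$, such that every $\Psi\in\mathcal Z$ can be written*

$$\Psi=\sum_{\alpha=1}^r z\,g_\alpha(z)\,\Phi[M_\alpha]\,b_\alpha y_\alpha^\top,\qquad g_\alpha\in\mathcal W.\tag{5}$$

*Each $g_\alpha$ is a linear combination of the entries of $\Psi/z$, with coefficients that are polynomials independent of Ψ. If $n\ge3$, then $M_\alpha b_\alpha\ne0$ for all α.*

*Proof.* Write $\Psi=zGQ$, so that $Q=F\Psi/z$ and $\operatorname{tr}(QG)=0$. Put

$$P=\frac1{m-1}\Big(Q-\frac1mQGF\Big).$$

Since $FG=I$, we have $PG=QG/m$. Hence $\operatorname{tr}(PG)=0$ and $Q=(m-1)P+PGF$.

Let $J$ range over the skew matrices $e_ae_b^\top-e_be_a^\top$ with $1\le a<b\le m$. Direct multiplication gives, for every $m\times m$ matrix $X$,

$$\sum_JJJ^\top=(m-1)I,\qquad \sum_JJX^\top J=X-(\operatorname{tr}X)I .$$

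The matrices $S_J=F^\top J^\top P+P^\top JF$ are symmetric, and

$$\sum_JJG^\top S_J=\sum_JJJ^\top P+\sum_JJ(PG)^\top JF=(m-1)P+PGF=Q.\tag{6}$$

A quadratic form that vanishes on an open set is zero. We can therefore choose vectors $y_l$ from Lemma 4.2, with associated matrices $M_l$, so that the $y_ly_l^\top$ form a basis of the symmetric matrices. Expand $S_J=\sum_ls_{J,l}(z)\,y_ly_l^\top$. By (6),

$$\Psi=\sum_lzGq_l\,y_l^\top,\qquad q_l=\sum_Js_{J,l}\,JG^\top y_l .$$

Each $J$ is skew, so $y_l^\top Gq_l=0$. Now consider

$$v_l=(I-zM_l)Gq_l=Bq_l+z(A_0-M_l)Gq_l .$$

The second expression shows that the coefficients of $v_l$ lie in $\operatorname{im}B$. The first gives $y_l^\top v_l=y_l^\top Gq_l=0$. So the coefficients lie in $V_{y_l}$. Expanding $v_l$ in a fixed basis of $V_{y_l}$ and using $Gq_l=\Phi[M_l]v_l$ gives (5). Every step was linear, with fixed polynomial coefficients.

If $n\ge3$, then $\dim y_l^\perp\ge2$, so $M_l$ does not annihilate its cyclic vector. Thus $\ker M_l$ meets $V_{y_l}$ in a proper subspace, and we choose the basis outside it. ∎

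*Proof of Theorem 3.1.* Let $\mathcal C=\overline{\mathrm{conv}}(\Pi_\gamma)$. By Lemma 4.1, every element of $\mathcal C$ has trace in $\mathcal T_\gamma$.

For the converse, consider the closed linear subspace

$$\mathcal L=\{\Psi:\ \mathcal C+\mathbb R\Psi\subseteq\mathcal C\}.$$

If $\mathcal C$ contains a line $\Phi'+\mathbb R\Psi$, then $\Psi\in\mathcal L$. Indeed, for $\Phi\in\mathcal C$ the points $(1-t)\Phi+t(\Phi'+s\Psi/t)$ lie in $\mathcal C$ and tend to $\Phi+s\Psi$ as $t\downarrow0$.

Fix a triple $(M,b,y)$ from Lemma 4.3 and $b_0\in\operatorname{im}B$ with $y^\top b_0=1$. Let $\lambda\in(-\gamma,\gamma)$ and $s\in\mathbb R$. Since $y^\top\Phi[M]=y^\top$ and $y^\top b=0$, formula (2) gives

$$\Phi\big[M+(\lambda b_0+sb)y^\top\big]=\Phi[M]+\frac z{1-\lambda z}\,\Phi[M]\,(\lambda b_0+sb)\,y^\top .$$

The eigenvalues of this closed-loop matrix are $\lambda,0,\dots,0$ for every $s$. As $s$ varies we obtain a line inside $\Pi_\gamma$. Therefore

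$$\frac{z}{1-\lambda z}\,\Phi[M]\,by^\top\in\mathcal L .$$

The series $(1-\lambda z)^{-1}$, for $\lambda\in(-\gamma,\gamma)$, span a dense subspace of $\mathcal W$. To see this, suppose a bounded sequence $(c_j)$ annihilates them all. Then the analytic function $\sum_jc_j\lambda^j$ vanishes on an interval, so all $c_j$ vanish.

It follows that $zg\,\Phi[M]by^\top\in\mathcal L$ for every $g\in\mathcal W$. Lemma 4.3 now gives

$$\mathcal C+\mathcal Z=\mathcal C.\tag{7}$$

Finally, let $\Phi\in\mathcal R$ have trace in $\mathcal T_\gamma$. By Lemma 4.1, there are committees $\Phi^{(i)}$ with $\operatorname{tr}\Phi^{(i)}\to\operatorname{tr}\Phi$ in $\mathcal W$. The response

$$\Phi+(\operatorname{tr}\Phi^{(i)}-\operatorname{tr}\Phi)E$$

lies in $\mathcal R$ and has the same trace as $\Phi^{(i)}$. By (7) it lies in $\mathcal C$. It converges to Φ, so $\Phi\in\mathcal C$.

For even $n$, the two inequalities in Lemma 4.1 coincide. When $\gamma=1$, the minimum principle reduces them to the unit circle. ∎

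## 5 Case Studies

### 5.1 Sinusoidal Perturbations

**Corollary 5.1.** *Let $m\ge2$ and $0<\gamma\le1$. Let $w_t$ be a finite sum of sinusoids, and let the cost be $\|x\|^2+\|u\|^2$. The infimum of the long-run average cost over $\mathrm{conv}(\Pi_\gamma)$ equals its minimum over all action sequences chosen with full knowledge of $w$.*

*Proof.* Write $w_t=\sum_\zeta v_\zeta\zeta^{-t}$, where ζ ranges over a finite conjugation-invariant subset of the unit circle and $v_{\bar\zeta}=\overline{v_\zeta}\ne0$. Let $(\hat x_\zeta,\hat u_\zeta)$ be the minimum-norm solution of

$$(\zeta^{-1}I-A)\hat x-B\hat u=v_\zeta .$$

By the Hautus test this system has full row rank. Hence $\hat x_\zeta=(\zeta I-A^\top)\hat p_\zeta$ and $\hat u_\zeta=-B^\top\hat p_\zeta$ for a unique $\hat p_\zeta$. Let $x_t^*,u_t^*,p_t$ be the bounded real sequences with these amplitudes. Then $(x^*,u^*)$ obeys the state recursion, and

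$$x^*_t=p_{t-1}-A^\top p_t,\qquad u^*_t=-B^\top p_t .$$

For any trajectory, the differences $\xi_t=x_t-x_t^*$ and $d_t=u_t-u_t^*$ satisfy $\xi_{t+1}=A\xi_t+Bd_t$. The cross terms telescope, so its excess cost over $(x^*,u^*)$ in the first $T$ rounds is

$$\sum_{t<T}\big(\|\xi_t\|^2+\|d_t\|^2\big)+2p_{-1}^\top\xi_0-2p_{T-1}^\top(A\xi_{T-1}+Bd_{T-1}).$$

Completing the square bounds this below uniformly in $T$. So no trajectory has smaller long-run average cost than $(x^*,u^*)$.

The steady state of a response Φ has amplitudes $\zeta\Phi(\zeta)v_\zeta$. For $\Phi=\Phi[A_0]+zGQ$, this steady state is $(x^*,u^*)$ provided

$$\zeta Q(\zeta)v_\zeta=\hat u_\zeta-K_0\hat x_\zeta\qquad\text{for every }\zeta .$$

Choose values $Q(\zeta)$ that satisfy these equations. The matrix $G(\zeta)$ has rank $m\ge2$, so some $y$ has $y^\top v_\zeta=0$ and $y^\top G(\zeta)\ne0$. Adding a suitable $qy^\top$ to $Q(\zeta)$ makes $\operatorname{tr}(G(\zeta)Q(\zeta))=0$ and preserves the equation.

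Make these choices conjugate-symmetric, and interpolate them by a real polynomial $Q$. The response $\Phi[A_0]+zGQ-\operatorname{tr}(zGQ)E$ has the required steady state, and it lies in $\overline{\mathrm{conv}}(\Pi_\gamma)$ by (3) and (7). The average cost is continuous in $\|\cdot\|_1$, which proves the claim. ∎

**A committee of four.** Take $A=0$, $B=I_2$ and $w_t=(1+(-1)^t)e_1$. Give equal weight to the gains

$$\pm\begin{pmatrix}3/2&-2\sigma\\ 3\sigma/2&-2\end{pmatrix},\qquad\sigma=\pm1 .$$

Each has rank one and spectral radius $\frac12$. The committee's response is

$$I-\frac{z^2/2}{1-z^2/4}\operatorname{diag}(3/2,-2).$$

This equals $\operatorname{diag}(0,7/3)$ at $z=\pm1$, so $x_t\to0$.

In contrast, every single stabilizing gain $K$ satisfies

$$\det(I-K)\,\Phi(1)+\det(I+K)\,\Phi(-1)=2I .$$

The two determinants are positive and sum to $2+2\det K<4$. One of the vectors $\Phi(\pm1)e_1$ therefore has norm above $\frac12$, and the long-run average of $\|x_t\|^2$ exceeds $\frac14$.

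The committee must be suited to the direction of the perturbation. By (1), at every frequency some diagonal entry of its response has real part at least $\frac12$.

### 5.2 One Hidden Unit

Consider controllers with a scalar internal state:

$$u_t=Kx_t+ks_t,\qquad s_{t+1}=l^\top x_t+as_t,\qquad s_0=0 .$$

**Corollary 5.2.** *For every $m\ge1$, committees of stabilizing controllers of this form are dense in $\mathcal R$.*

*Proof.* These controllers are the static gains of the controllable system $(A\oplus0,\,B\oplus1)$, which has at least two inputs. For $\Phi\in\mathcal R$, the matrix $\Phi\oplus(n+1-\operatorname{tr}\Phi)$ is a response of that system. Its trace is the constant $n+1$, as for a nilpotent closed loop. Apply Theorem 3.1 and take upper-left blocks. ∎

### 5.3 Averaging the Gains

If all members instead act on the physical state, the committee simply averages their gains. The first lag of Theorem 3.1 gives the multi-input counterpart of the simplex in [5].

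**Corollary 5.3.** *For $m\ge2$, the convex hull of the stabilizing gains is $\{K:|\operatorname{tr}(A+BK)|<n\}$.*

*Proof.* Every stabilizing gain lies in this slab. Given $K$ in the slab, pole placement gives a stabilizing $K'$ with $\operatorname{tr}(BK')=\operatorname{tr}(BK)$. Applying (3) to $zG(K-K')$ gives an element of $\mathcal Z$ whose coefficient at lag one is $B(K-K')$. By (7), $K$ lies in the closure of the hull of stabilizing gains. That hull is open and convex, so it is the interior of its closure. ∎

## 6 Conclusions

With two or more inputs, convexifying static state feedback yields every stable linear controller that the trace allows. This identifies the benchmark of boosting for that base class. It also shows that the usual convex relaxation exceeds the closed hull by a single scalar condition.

The gain bound in Theorem 3.2 is polynomial for a fixed system, but its exponent grows with $n$, and we do not claim it is optimal. The hardness in Theorem 3.3 concerns exact optimization with binary-encoded data. Coarse approximation with one input and the hull of static output feedback remain open.

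## A Appendix

### A.1 Proof of Theorem 3.2

Constants $C$ depend only on $(A,B)$ and may change from line to line. Note that $L\ge1$, since $\Phi_0=I$. If $M$ has spectral radius at most $\varrho\in[\frac12,1]$, expanding the powers of its Schur form gives

$$\|M^j\|\le C(1+\|M\|)^{n-1}(j+1)^{n-1}\varrho^j.\tag{8}$$

Put $\|\Psi\|_*=\sum_j(j+1)\rho^{-j}\|\Psi_j\|$. An *average* means an integral against a probability measure. We first replace the density argument of Section 4 by an explicit formula.

**Lemma A.1.** *There is a polynomial response $\bar\Phi$, with degree and coefficients bounded by $C$ and with trace $n$ or $n-\rho^2z^2$, such that the following holds. For every $\Psi\in\mathcal Z$ with $\|\Psi\|_*<\infty$, the response $\bar\Phi+\Psi$ is an average of members of $\Pi_{\rho,\,C(1+\|\Psi\|_*)}$.*

*Proof for $n\ge3$.* Fix a triple $(M,b,y)$ of Lemma 4.3, and let $g$ be its coefficient in (5). Since $\rho\ge\frac12$, that lemma gives $\|g\|_*\le C\|\Psi\|_*$.

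The nonzero vectors among $b,Mb,M^2b,\dots$ are linearly independent, and $Mb\ne0$. So there are fixed vectors $k',k''$ with $k'^\top\Phi[M]b=1$ and $k''^\top\Phi[M]b=z$. Define

$$k_\theta=2\rho\cos\theta\,k'-\rho^2k'',\qquad M_{\theta,s}=M+b(k_\theta+sy)^\top .$$

Since $y^\top\Phi[M]b=0$, the determinant in (2) is $D_\theta=1-2\rho z\cos\theta+\rho^2z^2$. Thus $M_{\theta,s}$ has spectral radius ρ, and

$$\Phi[M_{\theta,s}]=\Phi[M]+\frac z{D_\theta}\Phi[M]\,b\,\big(k_\theta^\top\Phi[M]+sy^\top\big).\tag{9}$$

The Chebyshev functions $U_j(\theta)=\sin((j+1)\theta)/\sin\theta$ are orthonormal for the probability measure $d\sigma=\frac2\pi\sin^2\theta\,d\theta$ on $[0,\pi]$. They satisfy $|U_j|\le j+1$ and $1/D_\theta=\sum_jU_j\rho^jz^j$. Consequently

$$\int U_j/D_\theta\,d\sigma=\rho^jz^j.\tag{10}$$

Since $k_\theta=\rho U_1k'-\rho^2U_0k''$, the response $\int\Phi[M_{\theta,0}]\,d\sigma$ is a polynomial with bounded degree and coefficients. Its trace is $n-\rho^2z^2$, because $\int2\cos j\theta\,d\sigma$ equals $-1$ for $j=2$ and $0$ for all other $j\ge1$. Let $\bar\Phi$ be the mean of these polynomials over the $r$ triples.

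Now take $s(\theta)=r\sum_jg_j\rho^{-j}U_j(\theta)$. Then $|s(\theta)|\le r\|g\|_*$, and (10) gives $\int s/D_\theta\,d\sigma=rg$. By (9) and (5), averaging $\Phi[M_{\theta,s(\theta)}]$ over σ and over the triples gives $\bar\Phi+\Psi$.

*Proof for $n=2$.* Here $B$ is invertible, so every real matrix is a closed-loop matrix. Take $\bar\Phi=I$ and

$$X(\theta)=2\sum_{j\ge1}\rho^{-j}\Psi_j\sin j\theta .$$

This matrix is traceless and has norm at most $2\|\Psi\|_*$.

Fix traceless matrices $X_\pm$ with determinants $\pm1$. Let $X'=X_+$ if $\det X\le1$, and $X'=X_-$ otherwise. The quadratic equation $\det(X+sX')=1$ has real roots with nonpositive product and size at most $C(1+\|X\|)$. So $X(\theta)$ is the mean of a random traceless matrix $J$ with $\det J=1$ and $\|J\|\le C(1+\|X\|)$.

Such a matrix satisfies $J^2=-I$. Hence $M=\rho(\cos\theta\,I+\sin\theta\,J)$ has spectral radius ρ, and $M^j=\rho^j(\cos j\theta\,I+\sin j\theta\,J)$. With θ uniform on $[0,\pi]$, the mean of $M^j$ is $\Psi_j$ for every $j\ge1$. ∎

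*Proof of the theorem.* Put

$$\beta=\frac\eta{n+3},\qquad \tau=\frac{\operatorname{tr}\Phi-\beta\operatorname{tr}\bar\Phi}{1-\beta}.$$

Since $\rho/\gamma\le\frac32$, we have $\operatorname{Re}\operatorname{tr}\bar\Phi\le n+3$ on $|z|<1/\gamma$. So $\tau_0=n$ and $\operatorname{Re}\tau\ge\lceil n/2\rceil$ on that disc. Let μ be the measure given by Lemma 4.1.

Place $n'$ poles at each of $\gamma e^{\pm i\theta}$ and δ poles at $0$, using gains that are continuous in θ and bounded by $C$. Let $\tilde\Phi$ be the μ-average of these responses. Then $\operatorname{tr}\tilde\Phi=\tau$, and (8) gives $\|\tilde\Phi_j\|\le C(j+1)^{n-1}\gamma^j$. Therefore

$$\Psi=\beta^{-1}\big(\Phi-(1-\beta)\tilde\Phi-\beta\bar\Phi\big)$$

lies in $\mathcal Z$, and

$$\|\Psi\|_*\le\frac{CL}\eta\sum_j(j+1)^n(\gamma/\rho)^j\le\frac{CL}{\eta(1-\gamma)^{n+1}} .$$

By Lemma A.1, $\Phi=(1-\beta)\tilde\Phi+\beta(\bar\Phi+\Psi)$ is an average of members of $\Pi_{\rho,\kappa}$.

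The truncations of $\Pi_{\rho,\kappa}$ to lags $1,\dots,h$ form a compact subset of an affine space of dimension $mnh$. Carathéodory's theorem gives a committee of at most $mnh+1$ members with the same truncation as Φ. By (8), its distance from Φ is at most

$$C\kappa^{n-1}\sum_{j>h}(j+1)^{n-1}\rho^j\le C\kappa^{n-1}(1-\gamma)^{-n}e^{-(1-\gamma)h/4}.$$

Since $\kappa\ge(1-\gamma)^{-n}\ge2$, this is at most ε for the stated $h$. ∎

### A.2 Proof of Theorem 3.3

**Two or more inputs.** The truncations of $\mathcal R$ to lags $0,\dots,h$ form an explicitly given rational affine space. By (3), each direction of this space whose coefficients are all traceless extends to an element of $\mathcal Z$. If the objective is nonzero on such a direction, then (7) shows that the infimum is $-\infty$.

Otherwise the objective equals $\sum_{j=0}^hf_j\operatorname{tr}\Phi_j$ on $\mathcal R$, for some rational numbers $f_j$. Gaussian elimination decides which case holds and finds the $f_j$.

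By (4) and the pole placements used in Lemma 4.1, the infimum is then

$$2n'\min_\theta\sum_jf_j\cos j\theta\ +\ \delta\min_{-1\le\lambda\le1}\sum_jf_j\lambda^j .$$

The statement that this is at most $c$ is an existential sentence in the two real variables $\cos\theta$ and λ, with polynomials of degree at most $h$. With a fixed number of variables, such sentences are decidable in time polynomial in their degree and bit length [8].

**One input.** We reduce from Subset Sum, with positive integers $s_1,\dots,s_d$ and target $s$. Choose an integer $R>s+d\max_is_i$. Form the $2d$ numbers

$$R(d+1)^i,\qquad R(d+1)^i+s_i\qquad(1\le i\le d)$$

and the new target $s+R\sum_i(d+1)^i$.

Suppose a multiset of exactly $d$ of these numbers sums to the new target. Dividing by $R$ with remainder and reading the quotient in base $d+1$ shows that it uses exactly one number from each pair. So such a multiset exists if and only if the original instance is solvable. Divide the numbers and the target by the largest number, obtaining $a_1,\dots,a_{2d}\in(0,1]$ and a target $a$.

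Let $n=2d$, let $A$ be the upper shift matrix, and let $B=e_n$. The closed-loop matrices $M$ are the companion matrices, and they satisfy

$$(\operatorname{tr}M)^2=(M^2)_{nn}-M_{n,n-1}.$$

In polynomial time, compute the rational polynomial $f$ of degree $4d$ with

$$\operatorname{Re}f(e^{i\theta})=\prod_l(2\cos\theta-a_l)^2 .$$

Then

$$\Lambda(M)=\operatorname{tr}f(M)+(\operatorname{tr}M-a)^2$$

is an affine function of $M,\dots,M^{4d}$, and its constant term can be absorbed into $c$. Its infimum over committees equals its infimum over single stabilizing gains. By continuity, this is the minimum of

$$\sum_i\operatorname{Re}f(\lambda_i)+\Big(\sum_i\lambda_i-a\Big)^2$$

over conjugation-invariant $n$-tuples in the closed unit disc.

By the strong minimum principle, $\operatorname{Re}f>0$ in the open disc. On the circle it vanishes only at the nonreal points $e^{i\theta}$ with $2\cos\theta\in\{a_1,\dots,a_{2d}\}$. So the minimum is at most zero exactly when $d$ conjugate pairs of these points have total sum $a$. This happens exactly when the Subset Sum instance is solvable. ∎
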